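\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Quantum Anomaly Detection of Sequences without Nested Amplitude Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Anomaly Detection using Piecewise Aggregate approximation in the Amplitude Domain (ADPAAD) scores $K$ subsequences of length $n$ by comparing their means over $q$ nonempty amplitude subsections. Guo et al. gave a quantum algorithm that finds the $T$ anomalous subsequences, at score precision $\varepsilon$, in time $O(\sqrt{K(T+1)n}\log(Kqn)/\varepsilon^3)$. It uses quantum random access memory and three nested layers of amplitude estimation. We give a simpler proof of this bound with one layer. Because the subsections are disjoint intervals, $O(1/\varepsilon^2)$ Grover trials approximate the entire vector of means, whatever the value of $q$, and the triangle inequality then controls all distances. We assume that the average normalized distance between subsequences is at least a known constant, which is weaker than the pairwise separation assumed before.
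\end{abstract}

\maketitle

\section{Introduction}

A basic task in the analysis of a time series is to locate, without labels, the stretches that differ from the rest. Anomaly Detection using Piecewise Aggregate approximation in the Amplitude Domain (ADPAAD) \cite{Ren} does so by summarizing each of $K$ subsequences of length $n$ as a vector of $q$ means. A subsequence is anomalous if its vector is unusually far, on average, from the others. Direct evaluation reads all the data and compares all pairs.

Quantum algorithms for anomaly detection have been built on kernel methods \cite{Liu}, density estimation \cite{Liang,GuoAE} and the local outlier factor \cite{GuoLOF}. In 2022, Guo et al. \cite{Guo} treated ADPAAD, with the data held in quantum random access memory (QRAM) and the vectors assumed pairwise separated. They compute scores to precision $\varepsilon$ in time $O(\sqrt n\log(Kqn)/\varepsilon^3)$, and find the $T$ anomalies by Grover search at $O(\sqrt{K(T+1)})$ times this cost. Their algorithm amplifies the elements of a subsection and then nests three amplitude estimations: one for a mean, one for a distance, and one for an average of distances. The analysis follows four error parameters through these layers. It also takes the success probability of the amplification to be the same for all subsections.

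In this paper, we obtain the same bounds without the two inner estimations. The key fact is that \emph{the widths of the subsections add up to at most the range of the data}. Hence $O(1/\varepsilon^2)$ Grover trials in total give a classical approximation of a whole vector of means, and a distance becomes a matter of arithmetic. The analysis consists of one variance bound and the triangle inequality, with one error parameter. The trials may succeed with different probabilities, and only the average distance needs a constant lower bound.

The problem, the oracles and the use of Grover iterations to reach a subsection come from Ref.~\cite{Guo}. Our variance bound adapts the familiar stratification argument for monotone functions \cite{Novak}. Estimating average distances from random reference points goes back to Refs.~\cite{Indyk,EW}, and we apply amplitude estimation to a randomized subroutine as in Ref.~\cite{Montanaro}. The final search follows Refs.~\cite{HMW,BNRW}.

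Section~\ref{sec2} recalls ADPAAD. Section~\ref{sec3} gives the algorithm and its analysis, and Sec.~\ref{sec4} concludes. Appendix~\ref{app} accounts for failures of amplitude estimation during the search. It is needed only because we weaken the assumption of Ref.~\cite{Guo}.

\section{Review of ADPAAD}
\label{sec2}

\subsection{Definitions}

\textbf{Definition 1}. Subsequences: A window of length $n$, moved along a real sequence, yields $X_i=(x_i(1),\dots,x_i(n))$ for $i=1,\dots,K$. We take $K\ge2$, and $|x_i(j)|\le C$ with $C$ known.

\textbf{Definition 2}. Subsections: Points $a_i^0<\dots<a_i^q$, running from the minimum of $X_i$ to its maximum, define the intervals $I_i^t=[a_i^{t-1},a_i^t)$ for $t=1,\dots,q$. The last one may be taken closed. Each is assumed to contain an element of $X_i$, so that the means below are defined.

\subsection{Classical Algorithm of ADPAAD}

The method of Ref.~\cite{Ren} proceeds as follows.

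(a) Form $\mu_i=(\mu_i^1,\dots,\mu_i^q)$, where $\mu_i^t$ is the mean of the elements of $X_i$ that lie in $I_i^t$.

(b) Compute the distances $\|\mu_i-\mu_k\|$.

(c) Compute the anomaly scores $h_i=g_i/g$, where
\begin{equation}
g_i=\frac1K\sum_{k=1}^K\|\mu_i-\mu_k\|,\qquad g=\frac1K\sum_{i=1}^K g_i .
\end{equation}

(d) For a given threshold $\delta$, report the $i$ with $h_i\ge\delta$.

This takes time $O(Kqn+K^2q)$. The scores do not change if we apply $x\mapsto(x+C)/2C$ to the data and the bounds, or rescale the Euclidean norm. From now on, all data lie in $[0,1]$ and
\begin{equation}
\|v\|^2=\frac1q\sum_{t=1}^q(v^t)^2 .
\end{equation}
In particular, $0\le g_i\le1$.

\section{Quantum Algorithm}
\label{sec3}

The algorithm has four steps, matching (a)--(d). Step 1 samples an approximation of $\mu_i$, and step 2 uses it to toss a coin of bias close to $g_i$. Step 3 estimates this bias, and step 4 searches for the large biases.

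\subsection{Preliminaries}

As in Ref.~\cite{Guo}, a QRAM \cite{GLM} supplies the oracles
\begin{align}
O_X&:|i\rangle|j\rangle|0\rangle\mapsto|i\rangle|j\rangle|x_i(j)\rangle,\nonumber\\
O_s&:|i\rangle|t\rangle|0\rangle|0\rangle\mapsto|i\rangle|t\rangle|a_i^t\rangle|a_i^{t-1}\rangle
\end{align}
in time $O(\log(Kqn))$. Arithmetic and controlled rotations, whose cost is neglected there, count here as exact unit-time operations. The indices found by the search are also recorded in the QRAM.

The error analysis of Ref.~\cite{Guo} uses the following assumption on the pairs $i\ne k$, with a constant $E>0$:
\begin{equation}\label{pair}
|\mu_i^t-\mu_k^t|>E\quad\text{for at least half of the }t.
\end{equation}
We assume only that, for a known constant $0<\sigma\le1$,
\begin{equation}\label{avg}
g\ge\sigma .
\end{equation}
Condition (\ref{pair}) gives $g\ge(1-1/K)E/\sqrt2$, so it implies (\ref{avg}) with $\sigma=E/\sqrt8$.

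\textbf{Lemma 3.1} (Grover trial \cite{BBHT}). Let $J\subseteq\{1,\dots,n\}$ be nonempty. Choose an integer $0\le l<\lceil\sqrt n\rceil$ uniformly, apply $l$ Grover iterations for $J$ to the uniform superposition, and measure. The outcome lies in $J$ with probability at least $1/4$, and in that case it is uniform on $J$.

This is Lemma 2 and Eq.~(3) of the arXiv version of Ref.~\cite{BBHT}. The condition of that lemma holds because $\sin^2\theta=|J|/n<1$ implies $\sin2\theta\ge1/\sqrt n$. If $|J|=n$, success is certain.

\textbf{Lemma 3.2} (Amplitude estimation \cite[Theorem 12]{BHMT}). Suppose a unitary circuit runs in time $R$ and accepts with probability $p$. For $0<\eta\le1$, there is a unitary circuit running in time $O(R/\eta)$ whose output is within $\eta$ of $p$ with probability at least $0.99$.

\textbf{Lemma 3.3} (Grover search for large biases). Suppose a unitary circuit runs in time $R\ge\log K$ and, controlled on $i\in\{1,\dots,K\}$, accepts with probability $p_i$. Let $\tau$ and $0<\eta\le1$ be given, and let $T_1$ be the unknown number of $i$ with $p_i>\tau$. With probability at least $3/4$, one finds in time $O(\sqrt{K(T_1+1)}\,R/\eta)$ a set $\cL$ such that
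\begin{equation}
\{i:p_i>\tau+\eta\}\subseteq\cL\subseteq\{i:p_i\ge\tau-\eta\}.
\end{equation}

If the estimates are treated as fixed numbers, as in Ref.~\cite{Guo}, Lemma 3.3 is ordinary Grover search. Appendix~\ref{app} proves it without that idealization.

\subsection{Algorithm}

Given $0<\varepsilon\le1$, put
\begin{equation}
\eta=\frac{\sigma^2\varepsilon}{24},\quad
N=\Big\lceil\frac{32}{\eta^2}\Big\rceil,\quad
b=\Big\lceil\frac qN\Big\rceil,\quad
s=\Big\lceil\frac Nq\Big\rceil .
\end{equation}
Cut $\{1,\dots,q\}$ into blocks of $b$ consecutive indices, the last possibly shorter. For a block $B$, the union $I_i^B=\bigcup_{t\in B}I_i^t$ is an interval, and $O_s$ supplies its endpoints.

\subsubsection{\textbf{Sample an approximation $Y_i$ of $\mu_i$.}}

\textit{Step 1.1} For each block $B$, run $s$ independent Grover trials for the set $\{j:x_i(j)\in I_i^B\}$.

\textit{Step 1.2} Average the values $x_i(j)$ from the successful trials, or take the left endpoint of $I_i^B$ if there are none. This number, stored once, is $Y_i^t$ for every $t\in B$.

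\subsubsection{\textbf{Toss a coin of bias close to $g_i$.}}

\textit{Step 2.1} Choose $k\in\{1,\dots,K\}$ uniformly. Run step 1 on $i$ and on $k$, obtaining $Y_i$ and $Y'_k$.

\textit{Step 2.2} Compute $\|Y_i-Y'_k\|\in[0,1]$ by summing over the blocks, and accept with this probability.

Deferring the measurements and making the random choices in superposition turns step 2 into a unitary circuit $V$ controlled on $i$. Let $p_i$ be its acceptance probability.

\subsubsection{\textbf{Estimate the scores.}}

\textit{Step 3.1} Apply Lemma 3.2 to $V$ with a uniformly random input $i$, and measure the estimate $\widehat g$. This is done only once.

\textit{Step 3.2} Controlled on $i$, apply Lemma 3.2 to $V$ to get an estimate $\widehat p_i$, and compute $\widehat h_i=\widehat p_i/\widehat g$.

\subsubsection{\textbf{Find the anomalies.}}

\textit{Step 4} Apply Lemma 3.3 to $V$ with $\tau=(\delta+\varepsilon/2)\widehat g$, and return $\cL$.

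\subsection{Complexity and Error Analysis}

\textbf{Theorem}. In the model above, assume (\ref{avg}) and let $0<\varepsilon\le1$.

(a) Step 3 takes time $O(\sqrt n\log(Kqn)/\varepsilon^3)$. With probability at least $0.99$ over step 3.1, the following holds for every $i$: step 3.2 gives $|\widehat h_i-h_i|\le\varepsilon$ with probability at least $0.99$.

(b) Let $T$ be the number of $i$ with $h_i\ge\delta$, which need not be known. With probability at least $2/3$, the algorithm stops within time
\begin{equation}\label{total}
O\Big(\frac{\sqrt{K(T+1)n}\,\log(Kqn)}{\varepsilon^3}\Big)
\end{equation}
and $\{i:h_i\ge\delta+\varepsilon\}\subseteq\cL\subseteq\{i:h_i\ge\delta\}$.

On a uniform superposition of indices, (a) prepares $K^{-1/2}\sum_i|i\rangle|h_i\rangle$ with the scores replaced by their estimates, together with workspace. The margin in (b) is implicit in Ref.~\cite{Guo}, which also compares $\varepsilon$-accurate scores with $\delta$. If no score lies in $[\delta,\delta+\varepsilon)$, then $\cL$ is exactly the set of anomalies. The implied constants are $O(\sigma^{-6})$.

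\textit{Proof.} (i) We show that step 1 uses at most $2N$ trials and that
\begin{equation}\label{key}
\Ex\|Y_i-\mu_i\|^2\le 8/N .
\end{equation}
If $q\le N$, then $b=1$ and $N\le qs\le2N$. If $q>N$, then $s=1$ and $q/N\le b\le2q/N$. In both cases the number of trials is $s\lceil q/b\rceil\le2N$, and $b/(qs)\le2/N$.

Let $w_B$ be the length of $I_i^B$. We claim that
\begin{equation}\label{coord}
\Ex(Y_i^t-\mu_i^t)^2\le4w_B^2/s\qquad(t\in B).
\end{equation}
For $s=1$ this holds because $Y_i^t$ and $\mu_i^t$ both lie in $I_i^B$. For $s>1$ we have $B=\{t\}$, so the successful trials give independent samples of mean $\mu_i^t$ and variance at most $w_B^2/4$. Given their number $\nu$, the mean squared error is therefore at most $w_B^2/(\nu+1)$, even when $\nu=0$. Since $\nu$ is binomial with success probability $p\ge1/4$,
\begin{equation}
\Ex\frac1{\nu+1}=\frac{1-(1-p)^{s+1}}{(s+1)p}\le\frac4s ,
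\end{equation}
which proves (\ref{coord}). The intervals $I_i^B$ are disjoint subsets of $[0,1]$, so $\sum_Bw_B^2\le1$ and
\begin{equation}
\Ex\|Y_i-\mu_i\|^2\le\frac{4b}{qs}\sum_Bw_B^2\le\frac8N .
\end{equation}

(ii) Step 2 uses at most $4N$ trials and $O(N)$ further operations, so $V$ runs in time
\begin{equation}
R=O(\sqrt n\log(Kqn)/\eta^2).
\end{equation}
By the triangle inequality, Jensen's inequality and (\ref{key}),
\begin{align}\label{bias}
|p_i-g_i|&\le\Ex\|Y_i-\mu_i\|+\Ex\|Y'_k-\mu_k\|\nonumber\\
&\le2\sqrt{8/N}\le\eta .
\end{align}

(iii) Step 3 takes time $O(R/\eta)$, as claimed. Step 3.1 estimates the average of the $p_i$, so by (\ref{bias}) it gives $|\widehat g-g|\le2\eta$ with probability at least $0.99$. Assume this event. Then $\widehat g\ge\sigma/2$, and $h_i\le1/\sigma$ by (\ref{avg}). Every $z$ with $|z-g_i|\le2\eta$ thus satisfies
\begin{equation}\label{ratio}
\Big|\frac z{\widehat g}-h_i\Big|
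\le\frac{|z-g_i|+h_i|g-\widehat g|}{\widehat g}
\le\frac{8\eta}{\sigma^2}=\frac\varepsilon3 .
\end{equation}
Taking $z=\widehat p_i$ proves (a).

(iv) Apply (\ref{ratio}) with $z=p_i\mp\eta$. If $p_i\le\tau+\eta$, it gives $h_i\le\delta+5\varepsilon/6$. If $p_i\ge\tau-\eta$, it gives $h_i\ge\delta+\varepsilon/6$. Hence $T_1\le T$, and the set supplied by Lemma 3.3 satisfies both inclusions in (b). The time is $O(\sqrt{K(T+1)}\,R/\eta)$, which is (\ref{total}), and the success probability is at least $0.99\cdot3/4>2/3$. \hfill$\square$

\textbf{Remark}. Imposed on all pairs, condition (\ref{pair}) forces $K\le4^r$ with $r=\lceil4/E\rceil$, by the standard staircase count for monotone functions. Indeed, $v\mapsto\mu_i^{\lceil qv\rceil}$ is nondecreasing on $(0,1]$. Its graph lies in one of fewer than $4^r$ staircases of $2r-1$ cells in the $r\times r$ grid on the unit square. Two graphs in the same staircase enclose an area below $2/r\le E/2$, which (\ref{pair}) forbids. Under the original assumption, therefore, (b) follows by estimating every score a constant number of times and comparing the median with $\delta+\varepsilon/2$. Neither Lemma 3.3 nor writing to the QRAM is then needed. Condition (\ref{avg}) places no bound on $K$.

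\section{Conclusion}
\label{sec4}

We have recovered the running time of Guo et al. for ADPAAD at score precision $\varepsilon$, assuming QRAM access and a constant lower bound on the average normalized distance. The exponents are unchanged, but their origin is simpler: $\varepsilon^{-2}$ counts the Grover trials, and $\varepsilon^{-1}$ comes from one layer of amplitude estimation. The bound (\ref{key}) needs no separation assumption, so step 1 can also serve other methods that compare the same vectors.

\appendix
\section{Detailed analysis of the general case of step 4}
\label{app}

We prove Lemma 3.3, which does not involve ADPAAD. The circuits $A_r$ below are those of H{\o}yer, Mosca and de Wolf \cite{HMW}, and correcting a tentative answer in rounds is due to Buhrman et al. \cite{BNRW}. Both works require a gap between accepted and rejected inputs; we move the threshold between rounds to avoid this. For related searches on numerical estimates, see Refs.~\cite{GJW,Bae}.

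Start with $\cL=\emptyset$. Put $e_i=p_i-\tau$ for $i\notin\cL$, and $e_i=\tau-p_i$ for $i\in\cL$. The goal is to make every $e_i\le\eta$. In round $u=1,2,\dots$, set $\theta_u=(1-1/u)\eta$ and $\gamma=10^{-4}/u^2$. Call $i$ \emph{low} if $e_i\le\theta_u$ and \emph{high} if $e_i>\theta_{u+1}$. Let $T_u$ count the indices that are not low when the round begins; for $u=1$ this agrees with the lemma.

\textit{The circuits.} For $r\ge0$, Lemma 3.2 and a majority vote give a test $F_r$ that accepts high indices and rejects low ones, with error at most $\gamma^218^{-r}$. It takes time $O((r+1)D)$, where $D=u^3R/\eta$.

Let $A_0$ prepare a uniform superposition of indices and set a flag if $F_0$ accepts. Let $A_{r+1}$ run $A_r$, perform one iteration of amplitude amplification, and run $F_{r+1}$ on fresh workspace. Its flag is set if the old flag is set and $F_{r+1}$ accepts. The running times obey $c_{r+1}\le3c_r+O((r+1)^2D)$, reflections included, so $c_r=O(3^rD)$.

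Let $P_r$ be the probability that $A_r$ sets its flag, and put $Q_r=P_0+\dots+P_r$ and $Q_{-1}=0$. The iteration multiplies the flagged amplitudes by $3-4P_r$ \cite{BHMT}. Hence $A_r$ returns $i$ with the flag set with probability
\begin{equation}
\pi_r(i)=\frac1K\prod_{l<r}(3-4P_l)^2\prod_{l\le r}\Pr[F_l\text{ accepts }i].
\end{equation}
Since $9(1-3P)\le(3-4P)^2\le9$ on $[0,1]$, we get
\begin{gather}
\sum_{i\text{ low}}\pi_r(i)\le\frac{\gamma^2}{2^r},\qquad
Q_r\le2\gamma^2+\frac{2\cdot9^r\,T_u}{K},\label{upper}\\
\pi_r(i)\ge\frac{9^r}{K}(1-3Q_{r-1}-2\gamma^2)\quad\text{for high }i.\label{lower}
\end{gather}

\textit{One round.} Let $M=\lceil\log_9K\rceil$. For each $r\le M$, estimate $P_r$ by the frequency $\widehat P_r$ of the flag in $n_r=\lceil2^{M-r}(160/\gamma)^2\rceil$ runs of $A_r$. This takes time $O(\sqrt KD/\gamma^2)$. We have $\Ex\sum_r|\widehat P_r-P_r|\le\sum_rn_r^{-1/2}\le\gamma/40$. Except with probability $\gamma$, all the partial sums $\widehat Q_r$ are therefore within $1/40$ of $Q_r$. Assume this.

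If $\widehat Q_M\le1/10$, stop. Then $Q_M\le1/8$, while by (\ref{lower}) a high index would have $\pi_M(i)\ge1/2$. So no index is high, and $\cL$ is correct.

Otherwise let $m$ be least with $\widehat Q_m>1/10$. Then $Q_{m-1}\le1/8$ and $Q_m\ge3/40$. By (\ref{lower}), every high index has $\pi_m(i)\ge9^m/(2K)$. By (\ref{upper}), $K9^{-m}\le40T_u$, and in particular $T_u\ge1$. Make $\lceil2K9^{-m}/\gamma\rceil\le81T_u/\gamma$ runs of $A_m$, in time $O(\sqrt{KT_u}\,D/\gamma)$. Afterwards, switch the membership in $\cL$ of each index that was flagged at least once.

Switching negates $e_i$. Thus $T_{u+1}$ counts only high indices that were missed and low indices that were flagged, and
\begin{equation}
\Ex\,T_{u+1}\le e^{-1/\gamma}T_u+\gamma^2\cdot81T_u/\gamma\le82\gamma T_u .
\end{equation}
By Markov's inequality, $T_{u+1}\le T_u/4$ except with probability $328\gamma$.

\textit{All rounds.} The failure probabilities sum to at most $329\cdot10^{-4}\sum_uu^{-2}<1/4$. If no failure occurs, then $T_u\le4^{1-u}T_1$, and round $u\ge2$ is reached only if $T_{u-1}\ge1$. So the procedure stops, and every executed round has $T_u+1=O(4^{-u}(T_1+1))$. Round $u$ takes time $O(u^7\sqrt{K(T_u+1)}\,R/\eta)$. Since $\sum_uu^72^{-u}$ converges, the total is $O(\sqrt{K(T_1+1)}\,R/\eta)$. \hfill$\square$

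\end{document}
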